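\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\Large\centering}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{hyperref}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\begin{document}
\onehalfspacing

\title{\bf A short proof of the stronger Sylvester's criterion for positive semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Ding showed that $m(m+1)/2$ suitably chosen principal minors decide whether a real symmetric $m\times m$ matrix is positive semidefinite (PSD). Their proof combines block Gaussian elimination, a perturbation argument, and a case analysis that reduces the claim to the classic Sylvester's criterion. We give a short proof of the full theorem that needs none of these. We take a smallest consecutive principal submatrix that is not PSD and evaluate its quadratic form along lines. This shows that each of its inner-saturated submatrices has one negative eigenvalue and all other eigenvalues positive, and hence a negative determinant. Beyond basic linear algebra, the only tool is the spectral theorem.
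\end{abstract}

\medskip
\noindent
{\bf Keywords}: inner-saturated submatrix; positive semidefinite; principal minor; quadratic form

\section{Sylvester's criterion and its stronger form}\label{sec1}

\subsection{Review of the classic criterion}

The signs of principal minors carry enough information to decide whether a quadratic form takes a negative value. Throughout, matrices are real. A symmetric matrix $X$ is positive semidefinite (PSD) if $w^\T Xw\geq 0$ for every vector $w$, and positive definite (PD) if the inequality is strict for every $w\neq 0$.

We adopt the notation of \citet{zhang2025stronger}. The set of integers $i$ with $a\leq i\leq b$ is written $a:b$, and $X_{I,J}$ is the submatrix with row set $I$ and column set $J$. The matrices $X_{I,I}$ are the principal submatrices, and their determinants are the principal minors. Those with $I=1:b$ are called leading. The following result is classical \citep{prussing1986principal,horn2012matrix}. We recall it for comparison only.

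\begin{theorem}[Sylvester's criterion]\label{thm::classic}
Let $X$ be symmetric. (i) $X$ is PD exactly when every leading principal minor is positive. (ii) $X$ is PSD exactly when no principal minor is negative.
\end{theorem}

\subsection{Statement of the stronger criterion}

For an $m\times m$ matrix, Theorem \ref{thm::classic}(ii) involves $2^m-1$ minors. \citet{zhang2025stronger} reduced this to one minor for each of the $m(m+1)/2$ intervals of indices, by means of two definitions.

\begin{definition}\label{def::consecutive}
The consecutive principal submatrices of an $m\times m$ matrix $X$ are the matrices $X_{a:b,a:b}$ with $1\leq a\leq b\leq m$.
\end{definition}

\begin{definition}\label{def::saturated}
Let $X$ be a symmetric $m\times m$ matrix with inner block $A=X_{2:(m-1),2:(m-1)}$, whose rows and columns keep their labels from $X$. Suppose the columns of $A$ indexed by $J\subseteq 2:(m-1)$ form a basis of the column space of $A$, and put $I=\{1,m\}\cup J$. Then $X_{I,I}$ is called an inner-saturated submatrix of $X$. If $m\leq 2$ or $A=0$, then $J$ is empty.
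\end{definition}

The next example shows why dependent inner columns have to be removed.

\begin{example}\label{ex::corner}
Let
\[
X=\begin{pmatrix}
2&1&1&k\\
1&1&1&1\\
1&1&1&1\\
k&1&1&2
\end{pmatrix},
\qquad
Y=\begin{pmatrix}
2&1&k\\
1&1&1\\
k&1&2
\end{pmatrix}.
\]
For every $k$, the blocks $X_{1:3,1:3}$ and $X_{2:4,2:4}$ are PSD and $\det(X)=0$, so no consecutive principal submatrix has a negative determinant. The choices $J=\{2\}$ and $J=\{3\}$ both give the inner-saturated submatrix $Y$. Its determinant $k(2-k)$ reveals that $X$ is not PSD when $k\notin[0,2]$.
\end{example}

Our purpose is to give a simpler proof of the following result.

\begin{theorem}[\citealp{zhang2025stronger}]\label{thm::main}
Let $X$ be a symmetric $m\times m$ matrix. Each of the following statements implies the other two:
\begin{enumerate}
\item[(i)] $X$ is PSD;
\item[(ii)] every consecutive principal submatrix of $X$ has at least one inner-saturated submatrix whose determinant is nonnegative;
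\item[(iii)] all inner-saturated submatrices of all consecutive principal submatrices of $X$ have nonnegative determinants.
\end{enumerate}
\end{theorem}

\subsection{Relation to earlier arguments}

The only earlier proof of Theorem \ref{thm::main} that we know is that of \citet{zhang2025stronger}. They use induction and treat an invertible inner block by block Gaussian elimination (their Lemma 2). For a singular inner block, they compare the determinants of different inner-saturated submatrices by eliminating in $X+\epsilon I$ and computing limits as $\epsilon\to0$ (their Lemma 3). They then check all principal minors in several subcases and appeal to Theorem \ref{thm::classic}(ii).

The proof in Section \ref{sec3} works with one arbitrary inner-saturated submatrix, so no comparison is needed. It treats singular and invertible inner blocks together, and uses no matrix inverse, Schur complement, or limit. It also does not use Theorem \ref{thm::classic}, so part (ii) of that theorem becomes a corollary.

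Two of the ingredients are known. Lemma \ref{lem::null} is a form of the textbook fact that $z^\T Mz=0$ implies $Mz=0$ for a PSD matrix $M$ \citep[Section 7.1]{horn2012matrix}; a block version appears in the proof of Lemma 3(i) of \citet{zhang2025stronger}. Counting eigenvalues by intersecting a span of eigenvectors with a coordinate hyperplane is the idea behind Cauchy interlacing and behind the proof of Theorem \ref{thm::classic}(i) in \citet{gilbert1991positive}. See \citet[Lemma 3.2]{fallat2026determinant} for a related use of interlacing when all proper principal submatrices are PSD. Interlacing excludes a second negative eigenvalue, but Theorem \ref{thm::main} also requires excluding a zero eigenvalue. Our observation is that using both end coordinates excludes the two at once: an offending eigenvector would vanish at both ends, and would then be a linear relation among the columns indexed by $J$.

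\section{A consequence: choosing the corner entry}\label{sec2}

The applications in \citet{zhang2025stronger} to matrix completion and semidefinite programming rest on their Propositions 1 and 2. Our two lemmas also give these results, which we combine below. The existence statements are special cases of the chordal completion theorem of \citet{grone1984positive}. The proof of Theorem \ref{thm::main} does not depend on this section.

\begin{proposition}\label{prop::corner}
Let $X$ be a symmetric $m\times m$ matrix, $m\geq2$, whose blocks $X_{1:(m-1),1:(m-1)}$ and $X_{2:m,2:m}$ are PSD, and let $Y$ be any inner-saturated submatrix of $X$.
\begin{enumerate}
\item[(i)] $X$ is PSD exactly when $\det(Y)\geq0$. If both blocks are PD, then $X$ is PD exactly when $\det(X)>0$.
\item[(ii)] With the other entries fixed, some value of $X_{1,m}=X_{m,1}$ makes $X$ PSD. If both blocks are PD, then some value makes $X$ PD.
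\end{enumerate}
\end{proposition}

For instance, the matrix $X$ in Example \ref{ex::corner} is PSD exactly when $0\leq k\leq2$.

\section{Proofs}\label{sec3}

\subsection{Lemmas}

In this subsection, $X$ is a symmetric $m\times m$ matrix, $m\geq2$, whose blocks $X_{1:(m-1),1:(m-1)}$ and $X_{2:m,2:m}$ are PSD. In terms of $q(w)=w^\T Xw$, this says that
\begin{equation}\label{eq::ends}
q(w)\geq0\quad\text{whenever } w_1=0 \text{ or } w_m=0.
\end{equation}
Call $z\in\mathbb{R}^m$ \emph{inner} if $z_1=z_m=0$. We identify a vector indexed by a subset of $1:m$ with its extension by zeros. Thus $q(z)=z^\T Az$ for inner $z$, where $A$ is the inner block, and $q(u)=u^\T X_{I,I}u$ for $u$ supported on $I$.

\begin{lemma}\label{lem::null}
If $z$ is inner and $q(z)\leq0$, then $Xz=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem::null}]
Let $e_i$ be any standard basis vector. For every real $t$, the first or the last coordinate of $e_i+tz$ is zero, so \eqref{eq::ends} gives
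\[
0\leq q(e_i+tz)\leq X_{i,i}+2t(Xz)_i.
\]
As $t$ is arbitrary, $(Xz)_i=0$.
\end{proof}

\begin{lemma}\label{lem::negative}
If $X$ is not PSD, then every inner-saturated submatrix of $X$ has a negative determinant.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem::negative}]
Let $Y=X_{I,I}$ with $I=\{1,m\}\cup J$ as in Definition \ref{def::saturated}. Since $\det(Y)$ is the product of the eigenvalues of $Y$, the following two steps suffice.

\medskip\noindent
\textbf{Step 1: $Y$ has a negative eigenvalue.}
Choose $w$ with $q(w)<0$. The columns indexed by $J$ span the column space of $A$, so $Aw_{2:(m-1)}=Ac$ for some $c$ supported on $J$. The inner vector $z=w_{2:(m-1)}-c$ has $q(z)=z^\T Az=0$, so $Xz=0$ by Lemma \ref{lem::null}. Hence $q(w-z)=q(w)<0$. Since $w-z$ is supported on $I$, the matrix $Y$ is not PSD.

\medskip\noindent
\textbf{Step 2: all other eigenvalues of $Y$ are positive.}
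Otherwise $Y$ has orthonormal eigenvectors $u$ and $v$ with eigenvalues $\lambda<0$ and $\mu\leq0$, and
\[
q(u+tv)=\lambda+\mu t^2<0\quad\text{for every real } t.
\]
By \eqref{eq::ends}, neither $u_1+tv_1$ nor $u_m+tv_m$ vanishes for any $t$, which forces $v_1=v_m=0$. So $v$ is inner and supported on $J$. As $q(v)=\mu\leq0$, Lemma \ref{lem::null} gives $Xv=0$, and in particular $Av=0$. The columns of $A$ indexed by $J$ are linearly independent, so $v=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm::main} and Proposition \ref{prop::corner}}

\begin{proof}[Proof of Theorem \ref{thm::main}]
Principal submatrices inherit the PSD property, so (i) implies (iii). Inner-saturated submatrices always exist, so (iii) implies (ii).

Suppose (i) fails, and let $Z$ be a smallest consecutive principal submatrix of $X$ that is not PSD. If $Z$ is $1\times1$, then it is a negative number and is its own only inner-saturated submatrix. If $Z$ is larger, then by minimality, deleting its first or its last row and column leaves a PSD matrix, so Lemma \ref{lem::negative} applies to $Z$. Either way, every inner-saturated submatrix of $Z$ has a negative determinant, and (ii) fails.
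\end{proof}

\begin{proof}[Proof of Proposition \ref{prop::corner}]
In part (i), $\det(Y)\geq0$ if $X$ is PSD, and $\det(Y)<0$ otherwise by Lemma \ref{lem::negative}. If both blocks are PD, then the columns of $A$ are independent and $Y=X$. The second claim follows because the PD matrices are the nonsingular PSD matrices.

In part (ii), Lemma \ref{lem::null} gives $(Xz)_1=0$ for every inner $z$ with $Az=0$. So $X_{2:(m-1),1}$ is orthogonal to the kernel of the symmetric matrix $A$, and therefore equals $Aa$ for some inner $a$. Put $p=e_1-a$ and set $X_{1,m}=X_{m,1}=X_{m,2:(m-1)}\,a$, which is $0$ if $m=2$. Then $(Xp)_i=0$ for all $i\geq2$. Any $w$ can be written as $w=w_1p+r$ with $r_1=0$, so $r^\T Xp=0$ and
\[
q(w)=w_1^2\,q(p)+q(r).
\]
Since $p_m=0$ and $r_1=0$, both terms are nonnegative by \eqref{eq::ends}. If both blocks are PD and $w\neq0$, then at least one term is positive.
\end{proof}

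\end{document}
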